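# A Short Proof of Optimal Scaling for Random-Walk Metropolis Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the diffusion limit behind the 0.234 rule, for a stationary random-walk Metropolis chain with i.i.d. target components and Gaussian proposals. The component density $f$ need only have finite Fisher information, meaning that $\sqrt f$ is absolutely continuous with square-integrable derivative. The proof rests on one Hellinger-distance comparison and one integration by parts. When $f$ is also positive with $(\log f)'$ Lipschitz, we find the exact limit of the rescaled efficiency for square-integrable functions of one component. An example shows that finite Fisher information does not suffice for this second result. Both results extend to unequal scale factors whose squares have a positive finite limiting average.

*Key words and phrases:* Asymptotic variance, Fisher information, Hellinger distance, Langevin diffusion, Markov chain Monte Carlo, optimal scaling.

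## 1. INTRODUCTION

The random-walk Metropolis (RWM) algorithm samples from a density $\pi$ on $\mathbf R^d$ by making random perturbations and discarding some of them. From the state $\mathbf X$ it proposes $\mathbf Y=\mathbf X+\sigma\xi$, where $\xi_1,\dots,\xi_d$ are independent standard normal variables. It moves to $\mathbf Y$ with probability

$$
1\wedge\Lambda,\qquad \Lambda=\pi(\mathbf Y)/\pi(\mathbf X),\tag{1}
$$

and otherwise stays at $\mathbf X$. The resulting chain $\mathbf X_0,\mathbf X_1,\dots$ is reversible with respect to $\pi$. Throughout, $\mathbf X_0$ has density $\pi$. We write $X_n^{(i)}$ for the components of $\mathbf X_n$, and $\varphi$ and $\Phi$ for the standard normal density and distribution function.

The user has to choose $\sigma$. For product targets, Roberts, Gelman and Gilks (1997) showed that with $\sigma^2=\ell^2/d$ each component approaches a diffusion, and that this diffusion runs fastest when about 23.4% of proposals are accepted. This is Theorem 1 of Roberts and Rosenthal (2001), and it is the result that we prove again here.

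### 1.1 A First Example

Let $\pi$ be standard normal. Then

$$
\Lambda=\prod_{i}\frac{\varphi(X^{(i)}+\sigma\xi_i)}{\varphi(X^{(i)})}
=\exp\left(-\sigma\,\mathbf X\cdot\xi-\tfrac12\sigma^2|\xi|^2\right).
$$

Exchanging the roles of $\mathbf X$ and $\xi$ gives

$$
\Lambda^*=\prod_{i}\frac{\varphi(\xi_i+\sigma X^{(i)})}{\varphi(\xi_i)}
=\exp\left(-\sigma\,\mathbf X\cdot\xi-\tfrac12\sigma^2|\mathbf X|^2\right).
$$

When $\sigma^2=\ell^2/d$, the two ratios agree in the limit. The second is easier to use, because given $\mathbf X$ its logarithm is exactly normal.

The same exchange works for a general product target. We replace a shift of the state by a shift of the noise in the direction of $\nabla\log\pi$. The two shifts have the same score, and that alone makes their likelihood ratios close.

### 1.2 Efficiency and the Dirichlet Form

The efficiency of the chain for a nonconstant $g\in L^2(\pi)$ is

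$$
e_g=\left(\lim_{n\to\infty}\frac1n\operatorname{Var}\sum_{j=1}^n g(\mathbf X_j)\right)^{-1}.\tag{2}
$$

Let $\mathcal E(F)=\frac12\mathsf E[(F(\mathbf X_1)-F(\mathbf X_0))^2]$. For a reversible chain and $g$ of mean zero, the spectral theorem gives the standard identity

$$
e_g^{-1}+\|g\|^2=2\sup_F\{2\langle g,F\rangle-\mathcal E(F)\};\tag{3}
$$

see Kipnis and Varadhan (1986). The norm and inner product are those of $L^2(\pi)$, the supremum is over bounded measurable $F$, and both sides may be infinite.

### 1.3 Goal of This Paper

Our aim is a proof of the diffusion limit that involves very little computation.

The original proof expands $\log\Lambda$ by Taylor's theorem and shows that generators converge uniformly on sets of high probability. It assumes that $f$ is positive and $C^2$, that $f'/f$ is Lipschitz, and that $f'/f$ and $f''/f$ have finite eighth and fourth moments respectively. Zanella, Bédard and Kendall (2017), using Mosco convergence of Dirichlet forms, and Negrea (2019), using generators, obtained weak convergence for Lipschitz $f'/f$. They also treated all components jointly. Vogrinc and Kendall (2021) and Dobson, Sanz-Serna and Zygalakis (2026) obtained limiting acceptance rates for wide classes of algorithms from the symmetry of the acceptance formula.

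The closest work to ours is that of Durmus, Le Corff, Moulines and Roberts (2017), who brought Le Cam's differentiability in quadratic mean to this problem. They expand the log-likelihood ratio and bound its remainders, prove tightness, and identify a martingale problem. They assume differentiability of $\log f$ in $L^p$ mean, at a rate, for some $p>4$. They also assume a sixth moment and some local regularity for $f'/f$, and uniqueness for the limiting equation.

The proof given here has three steps.

1. The exchange of Section 1.1 gives the limit of $\Lambda$. Nothing is expanded to second order.
2. Gaussian integration by parts gives an exact formula for the drift, whose limit is then read off from step 1.
3. The martingale invariance principle and Girsanov's theorem give the diffusion. Stationarity supplies both tightness and the condition needed for uniqueness.

The use of square roots of densities comes from Le Cam (1986), and the integration by parts is the identity of Stein (1981). The decomposition into a drift and a martingale was used for RWM by Mattingly, Pillai and Stuart (2012). What we add is the comparison in step 1 and the combination of these tools, which needs no hypothesis beyond finite Fisher information.

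### 1.4 Outline of This Paper

Section 2 states the diffusion limit and the efficiency limit. Section 3 extends them to components with different scales, and Section 4 gives two examples. Appendix A contains the whole proof of the diffusion limit and of the 0.234 rule. Appendix B contains the additional argument needed for the efficiency.

## 2. RWM WITH i.i.d. COMPONENTS

Fix $\ell>0$ and a density $f$ on $\mathbf R$, and take

$$
\pi(\mathbf x)=\prod_{i=1}^d f(x_i),\qquad \sigma^2=\ell^2/d.\tag{4}
$$

We say that $f$ has *finite Fisher information* if $\psi=\sqrt f$ is absolutely continuous on bounded intervals and $\psi'\in L^2(\mathbf R)$. Put $\rho=2\psi'/\psi$ where this is defined, and $\rho=0$ elsewhere. Since $\psi'=0$ almost everywhere on $\{\psi=0\}$, we have $2\psi'=\rho\psi$ and $f'=\rho f$ almost everywhere. Moreover,

$$
I=\int\rho^2f=4\int(\psi')^2\in(0,\infty).\tag{5}
$$

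In particular, $f$ has finite Fisher information if $\log f$ is continuously differentiable and $\mathsf E_f[(f'/f)^2]<\infty$. These are the conditions that Roberts and Rosenthal (2001) single out as essential.

### 2.1 The Diffusion Limit

Let $Z^d_t=X^{(1)}_{[td]}$. The symbol $\Rightarrow$ denotes weak convergence in the Skorokhod space of paths on $[0,\infty)$.

**THEOREM 1.** *Consider stationary RWM under (4), where $f$ has finite Fisher information. Put*

$$
A(\ell)=2\Phi(-\ell\sqrt I/2),\qquad h(\ell)=\ell^2A(\ell).
$$

(i) *As $d\to\infty$, the acceptance rate tends to $A(\ell)$, and $Z^d\Rightarrow Z$. Here $Z$ is a continuous Markov process. It is the unique weak solution of*

$$
dZ_t=h(\ell)^{1/2}\,dB_t+\tfrac12h(\ell)\rho(Z_t)\,dt,\qquad Z_0\sim f,\tag{6}
$$

*for which*

$$
\int_0^T\rho(Z_t)^2\,dt<\infty\quad\text{a.s., for every }T.\tag{7}
$$

(ii) *The speed satisfies $h(\ell)=(4/I)\,A(\ell)\,[\Phi^{-1}(A(\ell)/2)]^2$. It has a unique maximizer, and*

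$$
\ell_{\rm opt}\doteq2.38/\sqrt I,\qquad A(\ell_{\rm opt})\doteq0.234 .
$$

Thus the optimal acceptance rate is 0.234 whenever the constant $I$ in (5) is available to state the result. Condition (7) holds automatically if $\rho$ is continuous.

### 2.2 The Limiting Efficiency

Theorem 1 of Roberts and Rosenthal (2001) ends with the assertion that the optimal efficiency for a fixed function is proportional to $1/d$. Their Section 2.2 supports this, for functions of the first component, by an approximate calculation. That calculation interchanges the limits of long time and high dimension, which weak convergence does not justify. We prove the assertion under the Lipschitz condition of Roberts, Gelman and Gilks (1997).

For nonconstant $g\in L^2(f)$, define

$$
G(x)=\int_{-\infty}^x(g-\mathsf E_fg)\,f,\qquad V_g=\int G^2/f\in(0,\infty].
$$

Let $e_g^{(d)}(\ell)$ be the efficiency (2) of the function $\mathbf x\mapsto g(x_1)$.

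**THEOREM 2.** *In the setting of Theorem 1, suppose also that $f>0$ and that $\rho=(\log f)'$ is Lipschitz. Then, for every $\ell>0$ and every nonconstant $g\in L^2(f)$,*

$$
\lim_{d\to\infty}d\,e_g^{(d)}(\ell)=\frac{h(\ell)}{4V_g}.\tag{8}
$$

The quantity $4V_g$ is the classical asymptotic variance of $g$ along the Langevin diffusion of unit speed. If it is finite, the efficiency is asymptotically proportional to $1/d$, and $\ell_{\rm opt}$ maximizes the constant whatever $g$ may be. If it is infinite, the efficiency is $o(1/d)$.

REMARK. Spectral gap bounds of order $1/d$ are known under strong log-concavity [Andrieu, Lee, Power and Wang (2024)] and under a Poincaré inequality [Andrieu and Power (2026)]. Theorem 2 needs no spectral gap. We know of no earlier proof of (8).

## 3. EXTENSION TO UNEQUAL SCALES

Now let $c_1,c_2,\dots$ be positive numbers, and suppose that

$$
\pi(\mathbf x)=\prod_{i=1}^dc_if(c_ix_i),\qquad \frac1d\sum_{i=1}^dc_i^2\to b\in(0,\infty).\tag{9}
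$$

The proposal variance is still $\ell^2/d$ in every direction.

**THEOREM 3.** *Consider stationary RWM for the target (9), where $f$ has finite Fisher information. Then Theorem 1(i) holds for $Z_t^d=c_1X^{(1)}_{[td]}$, with*

$$
A(\ell)=2\Phi(-\ell\sqrt{bI}/2),\qquad h(\ell)=c_1^2\ell^2A(\ell).
$$

*As a function of the acceptance rate, the speed is $c_1^2/b$ times that of Theorem 1, so it is again maximized at acceptance rate $0.234$. If also $f>0$ and $\rho$ is Lipschitz, then (8) holds, with this $h$, for the function $\mathbf x\mapsto g(c_1x_1)$ and every nonconstant $g\in L^2(f)$.*

If the $c_i$ are drawn independently from a law with second moment $b$, then (9) holds almost surely. Theorem 3 therefore contains Theorem 5 of Roberts and Rosenthal (2001), whose proof is sketched there. For other patterns of scales, see Bédard (2007).

## 4. EXAMPLES

### 4.1 Densities with Corners or Zeros

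The Laplace density has finite Fisher information, so Theorem 1 applies to it. The Gamma density proportional to $x^{r-1}e^{-x}$ has finite Fisher information exactly when $r>2$. Durmus et al. (2017) treated the Laplace density and the range $r>6$.

### 4.2 A Smooth Density with Zero Efficiency

Theorem 2 can fail without the Lipschitz condition, even for smooth $\log f$. Let $\eta\not\equiv0$ be smooth and supported in $(-\frac12,\frac12)$. Write $\eta_k(x)=\eta(k(x-k))$, and set

$$
f(x)\propto e^{-\sqrt{1+x^2}}+\sum_{k\ge1}ke^{-k}\eta_k(x)^2,\qquad
G=\sum_{k\ge1}k^{-1}e^{-k/2}\eta_k^2,\qquad g=G'/f .
$$

The integrand $(f')^2/f$ is subadditive in $f$, and the $k$th spike contributes $O(k^2e^{-k})$ to $I$. Its contributions to $\int g^2f$ and to $V_g$ are $O(k^{-2})$ and $O(k^{-4})$. All three quantities are therefore finite.

Fix any $d$ and $\sigma$, and let $q$ be the $N(0,\sigma^2)$ density. For a bounded function $u$ of the first component, reversibility gives

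$$
\mathcal E(u)\le2\,\mathsf E[u(X^{(1)})^2(1\wedge\Lambda)]\le 2\,\mathsf E[u(X^{(1)})^2\Lambda]=2\int u^2\,(q*f).
$$

The right side of (3) is thus at least $\int(G')^2/(q*f)$. The mass of $f$ in $[j-\frac12,j+\frac12]$ is $O(e^{-|j|})$, so $q*f=O(e^{-k})$ on the $k$th spike. That spike then contributes at least a constant times $1/k$ to the integral. Hence $e_g=0$ for every $d$ and $\sigma$, although the right side of (8) is positive.

## 5. DISCUSSION

The diffusion limit for RWM is a first-order fact about $\sqrt f$. The mean of $\log\Lambda$, which is usually found from a second derivative, appears here as the normalizing constant of a shifted Gaussian density.

Efficiency is more delicate, because rare states where the chain sticks affect the asymptotic variance without affecting the weak limit. Section 4.2 shows that this can happen, and the Lipschitz condition rules it out.

Our results concern stationary chains, product targets and Gaussian proposals. They do not cover the Langevin algorithms, discrete models or random fields that Roberts and Rosenthal (2001) also review.

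## APPENDIX A: PROOF OF THE DIFFUSION LIMIT

We treat Theorems 1 and 3 together. After multiplying the $i$th component by $c_i$, we may take the target to be $\pi(\mathbf x)=\prod_i f(x_i)$ and the proposal to be

$$
Y^{(i)}=X^{(i)}+\theta_i\xi_i,\qquad \theta_i=c_i\ell/\sqrt d .
$$

For Theorem 1, take $c_i=b=1$. By (9), $\sum_i\theta_i^2\to\ell^2b$. Also $c_d^2/d\to0$, so $\max_i\theta_i\to0$. Write

$$
s=\ell\sqrt{bI},\qquad a=2\Phi(-s/2),\qquad h=d\theta_1^2a=c_1^2\ell^2a .
$$

Let $\mathbf X\sim\pi$ be independent of $\xi$. Let $\Lambda$ be as in (1), and let $\Lambda'=\prod_{i\ge2}f(Y^{(i)})/f(X^{(i)})$.

### A.1 The Acceptance Ratio

**LEMMA 1.** *For each $d\ge 2$ there is a standard normal variable $N$, independent of $(\mathbf X,\xi_1)$, such that $\hat\Lambda=e^{sN-s^2/2}$ satisfies $\Lambda-\hat\Lambda\to0$ and $\Lambda'-\hat\Lambda\to0$ in probability.*

PROOF. Put $\gamma=\sqrt\varphi$, and define nonnegative unit vectors in $L^2(\mathbf R^2)$ by

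$$
u_\theta(x,z)=\psi(x+\theta z)\,\gamma(z),\qquad v_\theta(x,z)=\psi(x)\,\gamma(z-\theta\rho(x)).
$$

If $w$ is absolutely continuous with $w'\in L^2(\mathbf R)$, then $(w(\cdot+t)-w)/t=\int_0^1w'(\cdot+rt)\,dr$. This has $L^2$ norm at most $\|w'\|$, and it tends to $w'$ in $L^2$ as $t\to0$. Apply this to $\psi$ with $z$ fixed, and to $\gamma$ with $x$ fixed. Since $z^2\gamma^2$ and $\rho^2\psi^2$ are integrable, dominated convergence in the remaining variable gives

$$
\frac{u_\theta-u_0}\theta\to z\,\psi'(x)\gamma(z),\qquad
\frac{v_\theta-v_0}\theta\to-\rho(x)\psi(x)\gamma'(z)\qquad\text{in }L^2(\mathbf R^2).
$$

Both limits equal $\frac12z\rho(x)\psi(x)\gamma(z)$, and $u_0=v_0$. Therefore $\|u_\theta-v_\theta\|=o(\theta)$.

Now set

$$
S^2=\sum_{i\ge2}\theta_i^2\rho(X^{(i)})^2,\qquad
\Lambda^*=\exp\Big(\sum_{i\ge2}\theta_i\rho(X^{(i)})\xi_i-\tfrac12S^2\Big).
$$

The pairs $(X^{(i)},\xi_i)$ are independent with density $u_0^2$. Evaluated at these pairs, $\prod_{i\ge2}u_{\theta_i}/u_0$ is $\sqrt{\Lambda'}$ and $\prod_{i\ge2}v_{\theta_i}/u_0$ is $\sqrt{\Lambda^*}$. The inner products $\langle u_\theta,v_\theta\rangle$ lie in $[0,1]$, so

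$$
\mathsf E\big(\sqrt{\Lambda'}-\sqrt{\Lambda^*}\big)^2
\le2-2\prod_{i\ge2}\langle u_{\theta_i},v_{\theta_i}\rangle
\le\sum_{i\ge2}\|u_{\theta_i}-v_{\theta_i}\|^2\to0 .
$$

Given $(\mathbf X,\xi_1)$, the linear term in $\log\Lambda^*$ is $N(0,S^2)$. Hence $\Lambda^*=e^{SN-S^2/2}$ with $N$ as required (take $N=\xi_2$ when $S=0$).

By the law of large numbers, $S^2\to s^2$ in probability. (For unequal weights, split $\rho^2$ into a part of small mean and a bounded part, and use $\sum_i\theta_i^4\to0$ in Chebyshev's inequality.) Thus $\Lambda'-\hat\Lambda\to0$ in probability. Finally, $f(Y^{(1)})/f(X^{(1)})\to1$ in probability because $f$ is continuous. ∎

Let $k_0(\lambda)=1\wedge\lambda$ and $k_1(\lambda)=\lambda\,1_{\{\lambda<1\}}$. These functions are bounded and have at most one discontinuity, and $\hat\Lambda$ has a fixed law without atoms. Lemma 1 therefore gives

$$
k_j(\Lambda)-k_j(\hat\Lambda)\to0\quad\text{in probability},\qquad j=0,1.\tag{10}
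$$

Moreover,

$$
\mathsf Ek_1(\hat\Lambda)=\int_{-\infty}^{s/2}\varphi(z-s)\,dz=\frac a2,\qquad
\mathsf Ek_0(\hat\Lambda)=\frac a2+\mathsf P(N>s/2)=a.\tag{11}
$$

In particular, the acceptance rate $\mathsf Ek_0(\Lambda)$ tends to $a$.

### A.2 The Drift and Variance

Let $\beta_d(\mathbf x)$ and $\nu_d(\mathbf x)$ be $d$ times the mean and $d$ times the variance of $X_1^{(1)}-X_0^{(1)}$, given $\mathbf X_0=\mathbf x$.

**LEMMA 2.** *As $d\to\infty$, $\beta_d(\mathbf X)-\frac12h\rho(X^{(1)})\to0$ and $\nu_d(\mathbf X)\to h$ in $L^1$.*

PROOF. Regard $k_0(\Lambda)$ as a function of $\xi_1$ alone. It is bounded and absolutely continuous, with derivative $\theta_1\rho(Y^{(1)})k_1(\Lambda)$ almost everywhere. Integration by parts against $\varphi$ gives

$$
\beta_d(\mathbf X)=d\theta_1\,\mathsf E[\xi_1k_0(\Lambda)\mid\mathbf X]
=d\theta_1^2\,\mathsf E[\rho(Y^{(1)})k_1(\Lambda)\mid\mathbf X].\tag{12}
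$$

For bounded continuous $r$, (10) and (11) give

$$
\mathsf E[r(Y^{(1)})k_1(\Lambda)\mid\mathbf X]-\tfrac12a\,r(X^{(1)})\to0\quad\text{in }L^1.
$$

Such functions $r$ are dense in $L^1(f)$. The same limit therefore holds for $r=\rho$, because for every $d$,

$$
\mathsf E\big[|\rho-r|(Y^{(1)})\,k_1(\Lambda)\big]\le\mathsf E\big[|\rho-r|(Y^{(1)})\,\Lambda\big]\le\int|\rho-r|\,f .
$$

(With $r=0$, this bound also justifies the use of Fubini's theorem in (12).) This proves the first claim.

Next,

$$
\nu_d(\mathbf X)=d\theta_1^2\,\mathsf E[\xi_1^2k_0(\Lambda)\mid\mathbf X]-\beta_d(\mathbf X)^2/d.
$$

The first term tends to $h$ in $L^1$ by (10) and (11). Since $|\beta_d|\le d\theta_1$, the second is at most $\theta_1|\beta_d(\mathbf X)|$, which tends to $0$ in $L^1$. ∎

### A.3 Passage to the Limit

We use two textbook results.

(a) *Invariance principle* [Jacod and Shiryaev (2003), Theorem VIII.3.33]. Let $M^d_t$ be the sum of the first $[td]$ terms in the $d$th row of a martingale difference array. Suppose that, for every $t$, the conditional variances of these terms have a sum tending to $ht$ in probability, and their fourth moments have a sum tending to $0$. Then $M^d\Rightarrow\sqrt h\,B$.

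(b) *Uniqueness by Girsanov's theorem* [Karatzas and Shreve (1991), Proposition 5.3.10]. Let $\mu$ be a Borel function. Two weak solutions of $dZ_t=dB_t+\mu(Z_t)\,dt$ with the same initial law have the same law, provided that both satisfy $\int_0^T\mu(Z_t)^2dt<\infty$ a.s. for every $T$.

Doob's decomposition of the first component reads

$$
Z^d_t=Z^d_0+M^d_t+\frac1d\sum_{n<[td]}\beta_d(\mathbf X_n).
$$

The conditional variances of the increments of $M^d$ sum to $d^{-1}\sum_{n<[td]}\nu_d(\mathbf X_n)$. By stationarity and Lemma 2, this tends to $ht$ in $L^1$. Each increment is at most $\theta_1(|\xi_1|+1)$ in absolute value, where $\xi$ is the noise at that step, so the fourth moments sum to $O(1/d)$. By (a), $M^d\Rightarrow\sqrt h\,B$.

Put $D^d_t=\frac12h\int_0^t\rho(Z^d_u)\,du$. For $t,t'\le T$, the Cauchy–Schwarz inequality and stationarity give

$$
|D^d_t-D^d_{t'}|^2\le\frac{h^2}4\,|t-t'|\int_0^T\rho(Z^d_u)^2du,\qquad
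\mathsf E\int_0^T\rho(Z^d_u)^2du=IT .
$$

Hence the continuous processes $D^d$ are tight, and $\sup_{t\le T}|D^d_t-D^d_{[td]/d}|\to0$ in probability. Stationarity and Lemma 2 now yield

$$
\sup_{t\le T}\big|Z^d_t-Z^d_0-M^d_t-D^d_t\big|\to0\quad\text{in probability}.\tag{13}
$$

It follows that the pairs $(Z^d,M^d)$ are tight, and that any subsequential limit $(Z,M)$ has continuous paths. Each $Z_t$ has density $f$, which gives (7).

Since $\mathsf E(M^d_t)^2$ is bounded in $d$, the martingale property passes to the limit. Thus $M$ is a martingale in the filtration generated by $(Z,M)$. Its quadratic variation is $ht$, so $M/\sqrt h$ is a Brownian motion in that filtration, by Lévy's theorem.

Fix $t$, and replace $\rho$ by a bounded continuous $r$ in the drift integral. The integral then becomes a continuous functional of the path. For $Z^d$ and for $Z$ alike, the replacement changes it by at most $\frac12ht\int|\rho-r|f$ in mean. Letting $d\to\infty$ in (13), and then $r\to\rho$ in $L^1(f)$, we obtain

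$$
Z_t=Z_0+M_t+\tfrac12h\int_0^t\rho(Z_u)\,du\quad\text{a.s.}
$$

By continuity, this holds for all $t$ simultaneously. So $Z$ satisfies (6) and (7). By (b), applied to $Z/\sqrt h$, its law is uniquely determined. Hence the whole sequence $Z^d$ converges.

The Markov property also follows from (b). Let $H$ be an event of positive probability determined by the path up to time $t$. Reweight $\mathsf P$ by $1_H/\mathsf P(H)$, or else by $\mathsf P(H\mid Z_t)/\mathsf P(H)$. Under both measures, $Z_{t+\cdot}$ solves the equation in (6) and satisfies (7), with the same initial law. It therefore has the same law under both, which is the Markov property.

### A.4 The Optimal Scaling

Put $y=s/2=-\Phi^{-1}(a/2)$. Then

$$
h=\frac{4c_1^2}{bI}\,a\,[\Phi^{-1}(a/2)]^2=\frac{8c_1^2}{bI}\,y^2\Phi(-y).
$$

The function $y^2\Phi(-y)$ is strictly log-concave on $(0,\infty)$ and vanishes at both ends. Its unique maximizer solves $2\Phi(-y)=y\varphi(y)$, and the root lies between $1.190$ and $1.191$. This gives $s\doteq2.38$ and $a\doteq0.234$.

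This proves Theorem 1, and all of Theorem 3 except its last sentence. ∎

## APPENDIX B: PROOF OF THE EFFICIENCY LIMIT

We keep the notation of Appendix A, so the argument proves Theorem 2 and the last sentence of Theorem 3 together. Let $L$ be the Lipschitz constant of $\rho$, and center $g$. Write $\mathbf x=(x_1,\mathbf x')$ and $a'(\mathbf X')=\mathsf E[k_0(\Lambda')\mid\mathbf X']$. Let $\mathcal E_1$ be the Dirichlet form of one-dimensional RWM with target $f$ and proposal variance $\theta^2$, where $\theta=\theta_1$.

The first lemma reduces the problem to one dimension. It combines the delayed-acceptance factorization of Christen and Fox (2005) with a positivity argument from Baxendale (2005).

**LEMMA 3.** *For bounded measurable $F$ on $\mathbf R^d$,*

$$
\mathcal E(F)\ge\mathsf E\big[a'(\mathbf X')\,\mathcal E_1(F(\cdot,\mathbf X'))\big].
$$

PROOF. Let $m(\mathbf x,\mathbf y)$ be the proposal density multiplied by $\pi(\mathbf x)\wedge\pi(\mathbf y)$, so that $\mathcal E(F)=\frac12\iint m\,(F(\mathbf x)-F(\mathbf y))^2$. Define $m_1$ and $m'$ in the same way for the first component and for the remaining ones. Then $m\ge m_1m'$.

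If $n$ is the $N(0,\theta^2/2)$ density, then

$$
m_1(x,y)=\int_0^\infty\!\!\int_{\mathbf R}n(x-z)1_{\{t<f(x)\}}\;n(y-z)1_{\{t<f(y)\}}\,dz\,dt .
$$

So $m_1$ is a positive semidefinite kernel. For bounded $u$ and $v$, expanding the squares gives

$$
\begin{aligned}
\iint m_1(x,y)(u(x)-v(y))^2
&=\mathcal E_1(u)+\mathcal E_1(v)+\iint m_1(x,y)\,(u-v)(x)\,(u-v)(y)\\
&\ge\mathcal E_1(u)+\mathcal E_1(v).
\end{aligned}
$$

Take $u=F(\cdot,\mathbf x')$ and $v=F(\cdot,\mathbf y')$, and integrate against the symmetric kernel $\frac12m'(\mathbf x',\mathbf y')$. ∎

The second lemma uses smoothing, as Andrieu and Power (2026) do to transfer Poincaré inequalities. Here we need the sharp constant as $\theta\to0$.

**LEMMA 4.** *Suppose that $V_g<\infty$, and let $\varepsilon>0$. For all sufficiently small $\theta$ and all bounded measurable $u$ on $\mathbf R$,*

$$
\Big(\int guf\Big)^2\le(2V_g+\varepsilon)\,\theta^{-2}\,\mathcal E_1(u).
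$$

PROOF. Take $\theta\le1$, and let $\chi$ be a smooth probability density supported in $[-K,K]$. Let $\delta(x)$ be $K\theta\rho(x)$, truncated to lie in $[-K,K]$. Define

$$
\bar u(x)=\int u(x+\theta z)\,\chi(z-\delta(x))\,dz,\qquad
w(x,z)=\varphi(z)\Big(1\wedge\frac{f(x+\theta z)}{f(x)}\Big),
$$

and $\Delta(x)=\int(u(x+\theta z)-u(x))^2w(x,z)\,dz$. Then $\int\Delta f=2\mathcal E_1(u)$.

Suppose that $|z-\delta(x)|\le K$. Then $|z|\le2K$. If $|\theta\rho(x)|>1$, we also have $\rho(x)z\ge0$. In all cases $\theta\rho(x)z\ge-2K$, and hence

$$
\log f(x+\theta z)-\log f(x)\ge-2K-2LK^2.
$$

On this set, therefore, $w$ is bounded below by a positive constant that does not depend on $x$ or $\theta$.

The function $\bar u$ is the smooth function $y\mapsto\int u(y+\theta z)\chi(z)\,dz$ evaluated at $y=x+\theta\delta(x)$. It is bounded and Lipschitz. Since $\int\chi'=0$, we have almost everywhere

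$$
\theta\bar u'(x)=-(1+\theta\delta'(x))\int(u(x+\theta z)-u(x))\,\chi'(z-\delta(x))\,dz .
$$

The Cauchy–Schwarz inequality now gives $(\bar u-u)^2\le C^2\Delta$ and $\theta^2(\bar u')^2\le J_\theta\Delta$. Here $C$ does not depend on $x$, $\theta$ or $u$, and

$$
J_\theta(x)=(1+KL\theta^2)^2\int\frac{\chi'(z-\delta(x))^2}{w(x,z)}\,dz .
$$

The functions $J_\theta$ are uniformly bounded, and they converge pointwise to $J=\int(\chi')^2/\varphi$ as $\theta\to0$.

Because $G(\pm\infty)=0$, we have $\int guf=\int g(u-\bar u)f-\int G\bar u'$. Consequently,

$$
\theta\,\Big|\int guf\Big|\le\Big\{C\theta\|g\|+\Big(\int J_\theta G^2/f\Big)^{1/2}\Big\}\,(2\mathcal E_1(u))^{1/2}.
$$

The expression in braces tends to $(JV_g)^{1/2}$. Finally, take $\chi(z)$ proportional to $\varphi(z)\zeta(z/K)$, where $\zeta\ge0$ is smooth, is supported in $[-1,1]$ and equals $1$ near $0$. As $K\to\infty$, $J$ tends to $\int(\varphi')^2/\varphi=1$. ∎

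PROOF OF (8). We first bound the asymptotic variance from below. In (3), take $F(\mathbf x)=d\,u(x_1)$, where $u'$ is smooth with compact support. Then $\int guf=-\int Gu'$. By (10) and (11),

$$
d\,\mathcal E(u)=\frac d2\,\mathsf E\big[(u(Y^{(1)})-u(X^{(1)}))^2k_0(\Lambda)\big]\to\frac h2\int(u')^2f .
$$

Therefore, whether or not $V_g$ is finite,

$$
\liminf_{d\to\infty}\frac1{d\,e_g^{(d)}}\ge2\sup_u\Big\{-2\int Gu'-\frac h2\int(u')^2f\Big\}=\frac{4V_g}h .
$$

For the upper bound we may assume that $V_g<\infty$. Apply Lemma 4 to $F(\cdot,\mathbf X')$, take expectations, and use the Cauchy–Schwarz inequality and Lemma 3. For large $d$ this gives

$$
\langle g,F\rangle^2\le(2V_g+\varepsilon)\,\theta_1^{-2}\;\mathsf E[1/a'(\mathbf X')]\;\mathcal E(F).\tag{14}
$$

By Lemma 1, $a'(\mathbf X')\to a$ in probability. It is also bounded below, by the following argument of Andrieu et al. (2024). We have

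$$
\log\Lambda'\ge\sum_{i\ge2}\theta_i\rho(X^{(i)})\xi_i-\frac L2\sum_{i\ge2}\theta_i^2\xi_i^2 .
$$

Replacing $\xi$ by $-\xi$ changes the sign of the first sum and leaves the second unchanged. With Jensen's inequality, this gives $a'\ge\frac12\exp(-\frac12L\sum_i\theta_i^2)$, which stays away from zero. Hence $\mathsf E[1/a'(\mathbf X')]\to1/a$.

Substituting (14) into (3), we obtain

$$
\limsup_{d\to\infty}\frac1{d\,e_g^{(d)}}\le\frac{2(2V_g+\varepsilon)}{c_1^2\ell^2a}=\frac{4V_g+2\varepsilon}h .
$$

Letting $\varepsilon\to0$ completes the proof. ∎

## REFERENCES

ANDRIEU, C., LEE, A., POWER, S. and WANG, A. Q. (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.* **34** 4022–4071.

ANDRIEU, C. and POWER, S. (2026). A direct approach to transferring Poincaré inequalities from diffusions to Markov chains. arXiv:2612.42881.

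BAXENDALE, P. H. (2005). Renewal theory and computable convergence rates for geometrically ergodic Markov chains. *Ann. Appl. Probab.* **15** 700–738.

BÉDARD, M. (2007). Weak convergence of Metropolis algorithms for non-i.i.d. target distributions. *Ann. Appl. Probab.* **17** 1222–1244.

CHRISTEN, J. A. and FOX, C. (2005). Markov chain Monte Carlo using an approximation. *J. Comput. Graph. Statist.* **14** 795–810.

DOBSON, P., SANZ-SERNA, J. M. and ZYGALAKIS, K. C. (2026). Optimal scaling of MCMC algorithms: the Hamiltonian approach. arXiv:2607.00586.

DURMUS, A., LE CORFF, S., MOULINES, E. and ROBERTS, G. O. (2017). Optimal scaling of the random walk Metropolis algorithm under $L^p$ mean differentiability. *J. Appl. Probab.* **54** 1233–1260.

JACOD, J. and SHIRYAEV, A. N. (2003). *Limit Theorems for Stochastic Processes*, 2nd ed. Springer, Berlin.

KARATZAS, I. and SHREVE, S. E. (1991). *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer, New York.

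KIPNIS, C. and VARADHAN, S. R. S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.* **104** 1–19.

LE CAM, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer, New York.

MATTINGLY, J. C., PILLAI, N. S. and STUART, A. M. (2012). Diffusion limits of the random walk Metropolis algorithm in high dimensions. *Ann. Appl. Probab.* **22** 881–930.

NEGREA, J. (2019). Optimal scaling and shaping of random walk Metropolis via diffusion limits of block-i.i.d. targets. arXiv:1902.06603.

ROBERTS, G. O., GELMAN, A. and GILKS, W. R. (1997). Weak convergence and optimal scaling of random walk Metropolis algorithms. *Ann. Appl. Probab.* **7** 110–120.

ROBERTS, G. O. and ROSENTHAL, J. S. (2001). Optimal scaling for various Metropolis–Hastings algorithms. *Statist. Sci.* **16** 351–367.

STEIN, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9** 1135–1151.

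VOGRINC, J. and KENDALL, W. S. (2021). Counterexamples for optimal scaling of Metropolis–Hastings chains with rough target densities. *Ann. Appl. Probab.* **31** 972–1019.

ZANELLA, G., BÉDARD, M. and KENDALL, W. S. (2017). A Dirichlet form approach to MCMC optimal scaling. *Stochastic Process. Appl.* **127** 4053–4082.
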